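\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\pr}{\mathrm{pr}}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}

\title{A short proof of sharp nonparametric bounds for measures of benefit with ordinal outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of benefit, the probability of no harm and the relative treatment effect describe how a treatment changes an ordinal outcome, but in general the data can only bound them. Gabriel, Sachs and Jensen gave sharp bounds for all three under unmeasured confounding, for any number of outcome levels. We prove their three theorems together in two paragraphs. Two inclusions of events give validity, and one structural model, containing a biased coin, attains all six endpoints and every value between them. The proof involves no optimization and relies on no outside result. Combined with duality for the transportation problem, the same construction gives sharp bounds under noncompliance, with or without defiers, for any number of levels. Those bounds had been derived by computer for up to seven levels. \\
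noncompliance; ordinal outcome; probability of benefit; sharp bounds; unmeasured confounding
\end{abstract}

\section{Introduction}

When an outcome is ordinal, it is natural to judge a treatment by the proportions of patients it helps and harms, since these do not depend on scores given to the categories. Both proportions involve the two potential outcomes of the same patient, only one of which is seen. The question is therefore how far the observed distribution restricts them.

\citet{lu2018} answer this question for the probabilities of benefit and of no harm when the marginal laws of the potential outcomes are known, and \citet{lu2020} do so for the relative treatment effect. \citet{gabriel2024} allow unmeasured confounding. Their main results, Theorems 1--3, give sharp bounds for the three estimands with any number of levels. They also treat noncompliance, for up to seven levels. They derive their bounds by the method of \citet{sachs2022}, which, following \citet{balke1997}, solves a linear program over response types symbolically. \citet{song2024} use Strassen's theorem to describe all joint laws of the potential outcomes that are compatible with a categorical instrumental variable model. This includes the confounded setting and leaves a linear program to be solved for each estimand. \citet{boushehrian2026} classify the dual vertices of the program for the average treatment effect with a binary instrument. \citet{kim2014} bounds the distribution of the treatment effect for a continuous outcome under monotone selection.

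In the confounded setting none of this machinery is needed. \citet{robins1989} and \citet{manski1990} bounded mean effects by giving each unobserved potential outcome an extreme value, and our proof rests on their idea. It settles the three theorems at once because the values that maximize benefit also eliminate harm, and the values that maximize harm also eliminate benefit.

We give this proof in Section~\ref{s:main} of the supplementary materials, which follow the Discussion. It replaces the optimization of six endpoints over $2K^2$ response types, for $K$ levels, with one explicit model. The original proofs are in a supplement that is not part of the arXiv text and that we have not seen, so this comparison is with the derivation described in that text. The remaining proofs, which are not needed for the three theorems, extend the construction to noncompliance. There it replaces the computer derivation and removes the limit on $K$.

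\section{Preliminaries}

The treatment $X$ and the instrument $Z$ take values in $\{0,1\}$, and the outcome $Y$ takes values in $\{0,\ldots,m\}$, where $m=K-1\geq1$. We use the structural models of \citet{gabriel2024}. In the \emph{confounded setting},
\[
X=g_X(U,\epsilon_X),\qquad Y=g_Y(U,X,\epsilon_Y),
\]
where the functions and the law of the unmeasured $U$ are unrestricted and the $\epsilon$s are independent errors. In the \emph{noncompliance setting} the first equation becomes $X=g_X(U,Z,\epsilon_X)$, where $Z$ is independent of $(U,\epsilon_X,\epsilon_Y)$ and $0<\pr(Z=1)<1$. The potential outcomes are $Y(x)=g_Y(U,x,\epsilon_Y)$ and $X(z)=g_X(U,z,\epsilon_X)$. There are \emph{no defiers} if $X(0)\leq X(1)$.

The probability of no harm, the probability of benefit and the relative treatment effect are
\[
\psi=\pr\{Y(1)\geq Y(0)\},\qquad
\theta=\pr\{Y(1)>Y(0)\},\qquad
\phi=\theta-\pr\{Y(1)<Y(0)\}.
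\]
We observe $p_{xy}=\pr(X=x,Y=y)$ in the first setting and $p_{xy\cdot z}=\pr(X=x,Y=y\mid Z=z)$ in the second. A bound is \emph{valid} if it holds in every model of the setting. It is \emph{sharp} if, in addition, every observed law that the setting allows is produced by some model attaining the bound. We write $I(\cdot)$ for an indicator and $v_+=\max(v,0)$.

\subsection{Previous bounds}

Theorems 1--3 below are those of \citet{gabriel2024}, numbered as in their arXiv version; only the proof is ours. Our Results 1--4 and 6 give, for every $K$, the bounds that their Results 1--5 list for $K=3$. Under perfect compliance, Results 2 and 4 reduce to the lower bounds of \citet{lu2018}, and Result 6 to that of \citet{lu2020}. None of these earlier bounds is used in the proofs.

\section{Bounds}

For noncompliance we state lower bounds only. Replacing $Y$ by $m-Y$ preserves the setting and the absence of defiers, and turns $(\psi,\theta,\phi)$ into $(1-\theta,1-\psi,-\phi)$. The sharp upper bounds therefore follow by evaluating the lower bounds with $p_{x(m-y)\cdot z}$ in place of $p_{xy\cdot z}$.

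Let $r_{xy}=\min(p_{xy\cdot0},p_{xy\cdot1})$, $e_{xy\cdot z}=p_{xy\cdot z}-r_{xy}$ and $\bar z=1-z$. For $\kappa\in\{0,1\}$ put
\[
H^\kappa_z(s)=\sum_{y\leq s}e_{0y\cdot z}-\sum_{y<s+\kappa}p_{1y\cdot\bar z},\qquad
J^\kappa_z(t)=\sum_{y\geq t}e_{1y\cdot z}-\sum_{y>t-\kappa}p_{0y\cdot\bar z},
\]
where $y$ ranges over $\{0,\ldots,m\}$ and empty sums are zero. Also put
\[
\Delta_s=\pr(Y>s\mid Z=1)-\pr(Y>s\mid Z=0),\qquad
\Gamma_s=\Delta_s+p_{1s\cdot1}-p_{1s\cdot0}.
\]
The theorems are proved in Section~\ref{s:main} and the results in Sections~\ref{s:iv}--\ref{s:nodef}.

\subsection{Bounds for $\psi$}

\begin{theorem}
Under confounding, the bounds $p_{00}+p_{1m}\leq\psi\leq1$ are valid and sharp for every $K$.
\end{theorem}

\begin{result}
Under noncompliance, the sharp lower bound for $\psi$ is the largest of the following quantities over $0\leq s,t\leq m$:
\[
\begin{array}{ll}
r_{00}+H^0_0(s)+H^0_1(t),&\\[2pt]
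r_{1m}+J^0_1(s)+J^0_0(t),&\\[2pt]
r_{00}+r_{1m}+H^0_0(s)+J^0_0(t)&(s\leq t),\\[2pt]
r_{00}+r_{1m}+J^0_1(s)+H^0_1(t)&(s>t).
\end{array}
\]
\end{result}

\begin{result}
Under noncompliance with no defiers, the sharp lower bound is
\[
\psi\geq p_{00\cdot1}+p_{1m\cdot0}+\max_{0\leq s\leq m}\Gamma_s.
\]
\end{result}

For $K=3$, the choices $s=0,1,2$ give
\[
p_{00\cdot0}+p_{12\cdot0},\qquad
1-p_{11\cdot0}-p_{02\cdot0}-p_{10\cdot1}-p_{01\cdot1},\qquad
p_{00\cdot1}+p_{12\cdot1},
\]
which equal the three lower terms in Result 2 of \citet{gabriel2024}.

\subsection{Bounds for $\theta$}

\begin{theorem}
Under confounding, the bounds $0\leq\theta\leq1-p_{10}-p_{0m}$ are valid and sharp for every $K$.
\end{theorem}

\begin{result}
Under noncompliance, the sharp lower bound for $\theta$ is the largest of the following quantities over $0\leq s,t\leq m$:
\[
\begin{array}{ll}
H^1_0(s)+H^1_1(t-1),&\\[2pt]
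J^1_1(s+1)+J^1_0(t),&\\[2pt]
H^1_0(s)+J^1_0(t)&(s<t),\\[2pt]
J^1_1(s+1)+H^1_1(t-1)&(s\geq t).
\end{array}
\]
\end{result}

\begin{result}
Under noncompliance with no defiers, the sharp lower bound is $\theta\geq\max_{0\leq s\leq m}\Delta_s$.
\end{result}

The terms in Results 1 and 3 are piecewise linear, and each stands for several linear terms. For example, take $K=3$, $s=0$ and $t=2$ in the first line of Result 3. When $p_{00\cdot0}\geq p_{00\cdot1}$ and $p_{01\cdot1}\geq p_{01\cdot0}$, it equals
\[
p_{00\cdot0}-p_{10\cdot0}-p_{01\cdot0}-p_{11\cdot0}-p_{00\cdot1}-p_{10\cdot1}+p_{01\cdot1},
\]
the fifth term in Result 3 of \citet{gabriel2024}. We prove sharpness directly and do not reduce these two formulas to their lists term by term.

\subsection{Bounds for $\phi$}

\begin{theorem}
Under confounding, the bounds $p_{00}+p_{1m}-1\leq\phi\leq1-p_{10}-p_{0m}$ are valid and sharp for every $K$.
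\end{theorem}

When defiers are allowed, we bound $\phi$ as one of a class of estimands. Let $c(i,j)$ take values in $\{0,\ldots,R\}$, where $R\geq1$, and be nonincreasing in $i$ and nondecreasing in $j$. Put $\tau=E[c\{Y(0),Y(1)\}]$. The choice $c(i,j)=1+\mathrm{sign}(j-i)$, with $R=2$, gives $\tau=1+\phi$. The choices $I(j\geq i)$ and $I(j>i)$, with $R=1$, give $\psi$ and $\theta$.

Let $\mathcal A$ and $\mathcal B$ be the sets of integer sequences with $0=a_0\leq\cdots\leq a_m\leq R$ and $R\geq b_0\geq\cdots\geq b_m=0$, respectively, and define
\[
\hat a_j=\min_i\{a_i+c(i,j)\},\qquad \hat b_i=\min_j\{b_j+c(i,j)\}.
\]
Given $a\in\mathcal A$, $b\in\mathcal B$ and an integer $d$, attach three numbers to each cell $w=(x,y)$:
\begin{align*}
F_{0y}&=d-a_y,& G_{0y}&=-\hat b_y,& \ell_{0y}&=c(y,0),\\
F_{1y}&=-b_y,& G_{1y}&=d-\hat a_y,& \ell_{1y}&=c(m,y).
\end{align*}

\begin{result}
Under noncompliance, the sharp lower bound for $\tau$ is the maximum of
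\begin{equation}\label{e:L}
L(a,b,d)=\sum_w\bigl\{F_w\,p_{w\cdot0}-G_w\,p_{w\cdot1}-(F_w-G_w-\ell_w)_+\,r_w\bigr\}
\end{equation}
over $a\in\mathcal A$, $b\in\mathcal B$ and integers $d$ with $|d|\leq R$.
\end{result}

\begin{result}
Under noncompliance with no defiers, the sharp lower bound is
\[
\phi\geq p_{00\cdot1}+p_{1m\cdot0}-1+\max_{0\leq s<t\leq m}(\Gamma_s+\Gamma_t).
\]
\end{result}

For $K=3$, the pairs $(s,t)=(0,1),(0,2),(1,2)$ give, in order, the three lower terms in Result 5 of \citet{gabriel2024}.

\section{Discussion}

Under confounding, the data restrict benefit and harm only through the subjects observed at an end of the scale. This is why only four cell probabilities appear in Theorems 1--3, and why the number of levels plays no part in the proof. The same proof covers any outcome with values in an interval $[0,m]$. It also shows that one model attains the three lower bounds simultaneously, and another attains the three upper bounds.

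Under noncompliance, Results 1 and 3 have $3K^2$ terms each, and Result 5 has $O(K^4)$ terms for $\phi$. \citet{boushehrian2026} show that sharp bounds for the average treatment effect need exponentially many linear terms. Our counts concern other estimands and terms that contain the minima $r_{xy}$. The argument uses the fact that the instrument has two levels, and we do not treat instruments with more.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary materials}

\section{Proof of Theorems 1--3}\label{s:main}

\emph{Validity.} Let $\eta=\pr\{Y(1)<Y(0)\}$, so that $\psi=1-\eta$ and $\phi=\theta-\eta$. Put $\beta=1-p_{10}-p_{0m}$ and $\gamma=1-p_{00}-p_{1m}$. Since $Y=Y(X)$, a subject with $(X,Y)=(1,0)$ or $(0,m)$ cannot benefit, and a subject with $(X,Y)=(0,0)$ or $(1,m)$ cannot be harmed. Hence $\theta\leq\beta$ and $\eta\leq\gamma$, which gives the stated bounds
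\[
1-\gamma\leq\psi\leq1,\qquad 0\leq\theta\leq\beta,\qquad -\gamma\leq\phi\leq\beta.
\]

\emph{Sharpness.} Let $U=(X^*,Y^*,B)$, where $(X^*,Y^*)$ has the given law $(p_{xy})$ and $B$ is an independent Bernoulli$(\lambda)$ variable. Take the structural equations
\[
g_X(U)=X^*,\qquad
g_Y(U,x)=\begin{cases}Y^*,&x=X^*,\\ m\,I(x=B),&x\neq X^*.\end{cases}
\]
Then $(X,Y)=(X^*,Y^*)$ has the given law. If $B=1$, the difference $Y(1)-Y(0)$ is $Y$ for the treated and $m-Y$ for the untreated, so it is zero in the cells $(1,0)$ and $(0,m)$ and positive elsewhere. If $B=0$, it is $Y-m$ for the treated and $-Y$ for the untreated, so it is zero in the cells $(1,m)$ and $(0,0)$ and negative elsewhere. Thus
\[
\theta=\lambda\beta,\qquad \eta=(1-\lambda)\gamma.
\]
As $\lambda$ runs from $0$ to $1$, each of $\psi$, $\theta$ and $\phi$ runs from its lower bound to its upper bound. \qed

\section{Proof of Result 5}\label{s:iv}

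We use one standard fact. Consider a feasible finite transportation problem with margins $q$ and $q'$, a set of permitted pairs $(v,w)$, and integer costs $C(v,w)$. Its minimum cost equals the maximum of $\sum_v f_vq_v-\sum_w g_wq'_w$ over integer vectors $f,g$ with $f_v-g_w\leq C(v,w)$ on all permitted pairs. This is linear programming duality together with the total unimodularity of bipartite incidence matrices \citep[Chapters 7 and 19]{schrijver1986}. The view of a binary instrument as a transport problem with two margins is known; see \citet{gunsilius2025} and \citet{costa2026}. The map $a\mapsto\hat a$ is, up to sign, the usual $c$-transform of optimal transport.

We permit three kinds of pairs of cells, with costs
\[
C(w,w)=\ell_w,\qquad C\{(0,i),(1,j)\}=c(i,j),\qquad C\{(1,j),(0,i)\}=c(i,j).
\]
They describe subjects who ignore their assignment, compliers and defiers, respectively.

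\begin{lemma}\label{l:couple}
The sharp lower bound $\tau_L$ for $\tau$ is the minimum of $E\{C(W_0,W_1)\}$ over laws on permitted pairs for which $\pr(W_z=w)=p_{w\cdot z}$. With no defiers, the same holds with the third kind of pair excluded.
\end{lemma}

\begin{proof}
In any model, $W_z=(X(z),Y\{X(z)\})$ has the stated law and $(W_0,W_1)$ is permitted. Moreover $c\{Y(0),Y(1)\}\geq C(W_0,W_1)$: this is an equality if $X(0)\neq X(1)$, and follows from the monotonicity of $c$ otherwise. Conversely, given such a law, take $U=(W_0,W_1)$ independent of $Z$. Let $g_X(U,z)$ be the treatment in $W_z$. Let $g_Y(U,x)$ be the outcome that accompanies treatment $x$ in $W_0$ or $W_1$, or $m(1-x)$ if neither has treatment $x$. This model produces the observed law and has $c\{Y(0),Y(1)\}=C(W_0,W_1)$. In both directions, the defiers are exactly the pairs of the third kind.
\end{proof}

\begin{lemma}\label{l:mono}
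Let $f_0,\ldots,f_m$ and $g_0,\ldots,g_m$ be integers, and let $d=\max_kf_k$. If $f_i-g_j\leq c(i,j)$ for all $i,j$, then some $a\in\mathcal A$ has $d-a\geq f$ and $d-\hat a\leq g$. If $f_j-g_i\leq c(i,j)$ for all $i,j$, then some $b\in\mathcal B$ has $d-b\geq f$ and $d-\hat b\leq g$.
\end{lemma}

\begin{proof}
Put $a_i=\min(R,\,d-\max_{k\geq i}f_k)$. Then $a\in\mathcal A$ and $d-a\geq f$. Since $a_0=0$ and $c(0,j)\leq R$, the minimum defining $\hat a_j$ is attained at some $i$ with $a_i<R$. For this $i$ we have $d-a_i=f_k$ for some $k\geq i$, and so
\[
d-\hat a_j=f_k-c(i,j)\leq f_k-c(k,j)\leq g_j.
\]
The second statement follows in the same way from $b_j=\min(R,\,d-\max_{k\leq j}f_k)$, using $c(i,k)\leq c(i,j)$ for $k\leq j$.
\end{proof}

\begin{proof}[Proof of Result 5]
Fix $a\in\mathcal A$, $b\in\mathcal B$ and any integer $d$. By the definitions of $\hat a$ and $\hat b$, the inequality $F_v-G_w\leq C(v,w)$ holds on all permitted pairs with $v\neq w$. On a pair $(w,w)$, which has probability at most $r_w$, it fails by at most $(F_w-G_w-\ell_w)_+$. Taking expectations in Lemma~\ref{l:couple} gives $L(a,b,d)\leq\tau_L$.

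Now let $f,g$ be an optimal integer solution of the dual problem. Add a common constant to both so that $\max_jf_{1j}=0$, and put $d=\max_if_{0i}$. The two parts of Lemma~\ref{l:mono}, applied to $(f_{0i},g_{1j})$ and to $(f_{1j},g_{0i})$, give $a$ and $b$ for which $F\geq f$ and $G\leq g$. Since $f_w-g_w\leq\ell_w$,
\[
(F_w-G_w-\ell_w)_+\,r_w\leq(F_w-f_w)\,p_{w\cdot0}+(g_w-G_w)\,p_{w\cdot1}.
\]
Substituting in \eqref{e:L} gives $L(a,b,d)\geq\sum_w(f_wp_{w\cdot0}-g_wp_{w\cdot1})=\tau_L$.

It remains to restrict $d$. We have $0\leq\ell_{0y}\leq\hat b_y\leq R$ and $0\leq\ell_{1y}\leq\hat a_y\leq R$. Hence $F_w-G_w-\ell_w$ is within $R$ of $d$ for $w=(0,y)$, and within $R$ of $-d$ for $w=(1,y)$. So $L(a,b,d)$ is affine in $d$ on each of the half-lines $d\geq R$ and $d\leq-R$. Being bounded above by $\tau_L$, it is maximized on each half-line at the endpoint.
\end{proof}

\section{Proof of Results 1 and 3}

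Apply Result 5 with $R=1$ and $c(i,j)=I(j\geq i+\kappa)$, where $\kappa=0$ for $\psi$ and $\kappa=1$ for $\theta$. The sequences are $a_y=I(y>s)$ and $b_y=I(y<t)$ with $0\leq s,t\leq m$, and then $\hat a_y=I(y\geq s+\kappa)$ and $\hat b_y=I(y\leq t-\kappa)$. Adding a common constant to $F$ and $G$ does not change \eqref{e:L}. After adding $1$ in the two middle rows, the coefficients are
\[
\begin{array}{l|rrrr}
 &F_{0y}&G_{0y}&F_{1y}&G_{1y}\\ \hline
d=1&I(y\leq s)&-I(y\leq t-\kappa)&-I(y<t)&I(y<s+\kappa)\\
d=-1&-I(y>s)&I(y>t-\kappa)&I(y\geq t)&-I(y\geq s+\kappa)\\
d=0,\ s+\kappa\leq t&I(y\leq s)&I(y>t-\kappa)&I(y\geq t)&I(y<s+\kappa)\\
d=0,\ s+\kappa>t&-I(y>s)&-I(y\leq t-\kappa)&-I(y<t)&-I(y\geq s+\kappa)
\end{array}
\]
In every row $F_wG_w\leq0$, so $(F_w-G_w)_+=(F_w)_++(-G_w)_+$. If $\kappa=1$, then $\ell=0$, and the last term of \eqref{e:L} replaces each $p_{w\cdot z}$ that has a positive coefficient by $e_{w\cdot z}$. The four rows then give the four lines of Result 3. If $\kappa=0$, then $\ell$ is the indicator of the cells $(0,0)$ and $(1,m)$. The same replacement applies, and $r_w$ is added back at each of these two cells where $F_w>G_w$. That happens at $(0,0)$ in the first row, at $(1,m)$ in the second, and at both in the last two. This gives Result 1. \qed

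\section{Proof of Results 2, 4 and 6}\label{s:nodef}

With no defiers, the law in Lemma~\ref{l:couple} must give probability $p_{0y\cdot1}$ to $W_0=W_1=(0,y)$ and probability $p_{1y\cdot0}$ to $W_0=W_1=(1,y)$. What remains is a transportation problem with cost $c$ between the familiar complier margins \citep{imbens1997}
\[
\mu_y=p_{0y\cdot0}-p_{0y\cdot1}\geq0,\qquad \nu_y=p_{1y\cdot1}-p_{1y\cdot0}\geq0,
\]
which have equal totals. By Lemma~\ref{l:mono}, an optimal integer dual solution can be replaced by one of the form $(d-a,\,d-\hat a)$, which is feasible and at least as good. The constant $d$ cancels, so
\begin{equation}\label{e:nodef}
\tau_L=\sum_y(\ell_{0y}\,p_{0y\cdot1}+\ell_{1y}\,p_{1y\cdot0})+\max_{a\in\mathcal A}\sum_y(\hat a_y\nu_y-a_y\mu_y).
\end{equation}
The first sum is $0$ for $\theta$, and is $p_{00\cdot1}+p_{1m\cdot0}$ for $\psi$ and for $1+\phi$. Note also that $\Delta_s=\sum_{y>s}(\nu_y-\mu_y)$ and $\Gamma_s=\Delta_s+\nu_s$.

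For $\psi$ and $\theta$ we have $a_y=I(y>s)$ and $\hat a_y=c(s,y)$. The second sum in \eqref{e:nodef} is then $\Gamma_s$ and $\Delta_s$, respectively, which proves Results 2 and 4.

For $1+\phi$ we have $a_y=I(y>s)+I(y>t)$ with $0\leq s\leq t\leq m$, and $\hat a_y=\min\{c(s,y),1+c(t,y)\}$. If $s<t$, then $\hat a_y=I(y\geq s)+I(y\geq t)$ and the second sum is $\Gamma_s+\Gamma_t$. If $s=t$, it is $\Gamma_s+\Delta_s$. These last terms can be omitted, because $\Delta_s=\Gamma_{s+1}-\mu_{s+1}\leq\Gamma_{s+1}$ for $s<m$, and $\Delta_m=0\leq\mu_0=\Gamma_0$. This proves Result 6. \qed

\end{document}
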